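# On the advantage of overlapping clusters for random walks: three clusters per vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is stored in clusters of volume at most $B$, and a random walk pays whenever it changes cluster. For disjoint clusters the cost per step, called the *swap rate*, is the average conductance. We determine how far the swap rate can drop when each vertex may belong to $r$ clusters.

For $r=3$, the optimum in every graph is within an absolute constant factor of a spectral quantity $\Lambda$. The optimum is $O(\sqrt\Lambda)$ for $r=1$, is $O(\Lambda\log(4/\Lambda))$ for $r=2$, and is $\Omega(\Lambda/\log r)$ for larger $r$. All these bounds are tight in the worst case. The main tool is an *uncrossing* theorem for Dirichlet energy.

Overlap also makes the problem easier. If $B$ is a $1/k$ fraction of the total volume, we give a randomized $O(\log k)$-approximation for $r=3$ that exceeds $B$ by an arbitrarily small constant fraction. Under the Small-Set Expansion Hypothesis this ratio is optimal for every large fixed $k$, whereas disjoint clustering admits no constant ratio.

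Finally, every bounded-degree graph excluding a fixed minor has a clustering with swap rate $O(1/(\varepsilon B))$ that uses only an $\varepsilon$ fraction of extra storage. Disjoint clusters may need $\Omega(1/\sqrt B)$. The proof also shows that in any hereditary bounded-degree class, a Laplacian bound $\lambda_2=O(n^{-\alpha})$ implies $\lambda_j=O((j/n)^\alpha)$ for all $j$.

## 1 Introduction

A graph that does not fit on one machine has to be divided into clusters. Many computations on such a graph follow a random walk, and they communicate whenever the walk moves to another cluster. This is one of the main reasons to look for clusters of small conductance.

**Non-overlapping clustering.** If the clusters are disjoint, the walk changes cluster exactly when it crosses a cut edge. Its cost per step is the average conductance of the clusters, weighted by volume.

**Overlapping clustering.** Khandekar, Kortsarz and Mirrokni [11] proposed a rigorous comparison of overlapping and disjoint clusters. They asked whether overlap can lower the optimum substantially, and whether it permits better approximation algorithms. For the maximum conductance of a cluster they found a large gap, in an example where some vertices lie in polynomially many clusters. Their uncrossing argument shows that heavy overlap is needed for a large gain in average conductance. If every cluster has conductance at most $\phi$ and every vertex lies in at most $r$ clusters, then some partition has average conductance at most $r\phi$.

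Once clusters overlap, however, their conductances no longer measure communication. A walk that leaves one cluster can resume deep inside another. Andersen, Gleich and Mirrokni [1] therefore proposed counting the changes of cluster directly. They showed that overlap squares the cost on a cycle, and they reported gains in experiments.

We answer both questions of [11] for this objective on general graphs. In the worst case, a second cluster per vertex gives a quadratic gain, and a third gives a further logarithmic gain. After that, no fixed number of clusters per vertex gains more than a constant factor.

### 1.1 Problem Formulation

Let $G=(V,E)$ be an undirected graph with $n$ vertices, positive edge-weights $w_e$ and no isolated vertices. Let $\deg(v)$ be the weighted degree, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. We write $X_0,X_1,\ldots$ for the random walk on $G$, started from the stationary distribution $\pi(v)=\deg(v)/\mathrm{vol}(V)$. The input includes a budget $B\ge\max_v\deg(v)$, and we put $k=\mathrm{vol}(V)/B$.

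A *clustering* $\mathcal C=(S_1,\ldots,S_m)$ with budget $B$ is a cover of $V$ by sets of volume at most $B$. We measure its overlap in two ways.

- Its *ply* is the largest number of clusters containing one vertex.
- Its *surplus* is $\sum_i\mathrm{vol}(S_i)/\mathrm{vol}(V)-1$, the fraction of extra storage. Ply at most 3 implies surplus at most 2.

A *policy* chooses at each time $t$ an index $I_t$ with $X_t\in S_{I_t}$. It may use $X_0,\ldots,X_t$ and private randomness. A *swap* is a time at which $I_t\ne I_{t-1}$. If $N_T$ counts the swaps in $T$ steps, the *swap rate* is
$$\sigma(\mathcal C)=\inf_{\text{policies}}\ \liminf_{T\to\infty}\ \mathbb E N_T/T .$$
Let $\mathrm{OPT}_r(B)$ be the least swap rate of a clustering with budget $B$ and ply at most $r$. Thus $\mathrm{OPT}_1(B)$ is the least fraction of edge-weight cut by a partition.

We impose no bound on the number of clusters. Merging clusters does not increase the ply, surplus or swap rate, so $O(k)$ clusters suffice when the ply is at most 3.

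The *energy* of a scalar or vector function $F$ on $V$ is
$$\mathcal E(F)=\mathbb E\|F(X_1)-F(X_0)\|^2=\frac{2}{\mathrm{vol}(V)}\sum_{uv\in E}w_{uv}\|F(u)-F(v)\|^2 ,$$
where the norm is Euclidean. A *soft clustering* is a tuple $F=(f_1,\ldots,f_m)$ of non-negative functions with $\sum_i f_i(v)^2=1$ for all $v$. Its *supports* are the sets $\{f_i>0\}$. We define:

- $\Lambda(\mathcal C)$, the least energy of a soft clustering in which each $f_i$ vanishes outside $S_i$;
- $\Lambda(B)$, the least energy of a soft clustering whose supports have volume at most $B$.

So $\Lambda(B)\le2$ is a weighted average of Rayleigh quotients of functions with small supports. Its definition does not restrict the overlap.

### 1.2 Related work

**Disjoint partitions.** Balanced partitioning into $k$ parts admits bicriteria $O(\sqrt{\log n\log k})$-approximations for both the total cut [12] and the largest cut [2]. Under the Small-Set Expansion (SSE) Hypothesis [17], no constant ratio is possible even for fixed $k$ [19]. Recursive use of separators divides a bounded-degree planar graph into clusters of volume at most $B$ with average conductance $O(B^{-1/2})$ [8].

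**Spectral relaxations.** Raghavendra, Steurer and Tetali [18] approximate the least Rayleigh quotient of a single function with small support within a factor $O(\log k)$. Section 4.1 adapts their Gaussian rounding.

Makarychev, Makarychev, Shan and Vijayaraghavan [16] study partitions with buffers of relative size $\varepsilon$, where edges into a buffer are free. They prove Cheeger inequalities with no square root and with loss $O(\varepsilon^{-1}\log k)$. This is the closest earlier work on approximation, and our Lemma 5.1 is an energy version of their two-way inequality. Their objective differs from ours because a walk can cross a buffer in several steps.

**Eigenvalues of graph classes.** Spielman and Teng [20] bounded $\lambda_2$ for planar and geometric graphs, and Biswal, Lee and Rao [5] did so for minor-free graphs. The bound $\lambda_j=O(j/n)$ for bounded-degree minor-free graphs is due to Kelner, Lee, Price and Teng [10], who used a separate argument about flows. Lee [13, 14] constructed metrics with small balls for sphere-packed and minor-free graphs, and derived eigenvalue bounds from them. Section 5 needs only the bound on $\lambda_2$, as a black box.

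**Techniques.** Exponential clocks are a standard rounding tool [6]. The case $r=1$ of our uncrossing theorem is the known rounding by correlated sampling [3]. The difference between plies 2 and 3 has an analogue in the calculus of variations. Random projection onto a simply connected target preserves Dirichlet energy up to a constant [9], while a planar vortex has logarithmic energy [4]. Lemma 2.1 uses a logarithmic test function in the manner of Donsker and Varadhan [7].

### 1.3 Our results

| ply | optimum in any graph | bounded degree, excluded minor | bicriteria approximation, large fixed $k$ |
|---|---|---|---|
| $1$ | $O(\sqrt\Lambda)$, tight | $O(B^{-1/2})$, tight (known) | no constant ratio [19] |
| $2$ | $O(\Lambda\log(4/\Lambda))$, tight | $O(B^{-1}\log B)$ | |
| $3$ | $\Theta(\Lambda)$ | $O(B^{-1})$, tight | $\Theta(\log k)$ |
| $r>3$ | $\Omega(\Lambda/\log r)$, tight | $O(B^{-1})$ | $O(\log k\log r)$ |

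Table 1: Bounds for the swap rate. "Tight" refers to the worst case. The hardness results assume the SSE Hypothesis.

**Theorem 1.1** *Let $\Lambda=\Lambda(B)$. The following hold with absolute constants and with no violation of the budget.*

1. *In every graph, $\mathrm{OPT}_r(B)\ge\Lambda/(2\ln 4r)$ for all $r\ge1$.*
2. *In every graph,*
$$\mathrm{OPT}_1(B)=O(\sqrt\Lambda),\qquad \mathrm{OPT}_2(B)=O(\Lambda\ln(4/\Lambda)),\qquad \mathrm{OPT}_3(B)=O(\Lambda).$$
*Moreover, for every $\varepsilon\in(0,2]$, some clustering of ply at most 3 and surplus at most $\varepsilon$ has swap rate $O(\Lambda/\varepsilon)$.*
3. *There is a family of instances with $\Lambda\to0$ on which all three displayed bounds are tight. For every $r\ge3$ there is an instance with $\Lambda=\Omega(1)$ on which item 1 is tight up to a constant factor.*

**Theorem 1.2** *Let $\varepsilon\in(0,2]$.*

1. *Fix $\beta\in(0,1]$ and suppose $k\ge2$. A randomized polynomial-time algorithm finds a clustering with budget $(1+\beta)B$, ply at most 3, surplus at most $\varepsilon$, and swap rate $O_\beta(\varepsilon^{-1}\log k)\cdot\mathrm{OPT}_3(B)$.*
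2. *There is an absolute constant $c>0$ such that, for fixed $\varepsilon$ and every sufficiently large fixed integer $k$, it is SSE-hard to distinguish the following two cases for some $s>0$:*
   - *$\mathrm{OPT}_1(B)\le s$;*
   - *every clustering with budget $\sqrt k\,B$, ply at most 3 and surplus at most $\varepsilon$ has swap rate at least $c\,\varepsilon^{-1}(\log k)\,s$.*

For an unweighted graph $H$, let $\lambda_1(H)\le\lambda_2(H)\le\cdots$ be the eigenvalues of its unnormalized Laplacian.

**Theorem 1.3** *Let $\mathcal G$ be a class of unweighted graphs of maximum degree at most $\Delta$ that is closed under induced subgraphs, and let $\alpha>0$. The following are equivalent, with constants depending on $\mathcal G$ and $\alpha$.*

- *(a) $\lambda_2(H)=O(n^{-\alpha})$ for every $H\in\mathcal G$ with $n\ge2$ vertices.*
- *(b) $\mathrm{OPT}_3(B)=O(B^{-\alpha})$ for every graph in $\mathcal G$ without isolated vertices and every $B\ge\Delta$.*
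- *(c) $\lambda_j(H)=O((j/n)^\alpha)$ for every $H\in\mathcal G$ with $n$ vertices and every $j\le n$.*

**Remark 1** The lower bounds hold for all policies. The upper bounds use only the simple policies of [1]: each vertex has a *home* cluster, and a walk that leaves its current cluster moves to the home of its current vertex.

## 2 Comparing the optima for different amounts of overlap

We will repeatedly use the following identity, valid for unit vectors $x,y$ and reals $a,b\ge0$:
$$\|ax-by\|^2=(a-b)^2+ab\,\|x-y\|^2. \tag{1}$$

### 2.1 Swap rate and energy

**Lemma 2.1** *If $\mathcal C$ has ply at most $r$, then $\Lambda(\mathcal C)\le2\ln(4r)\,\sigma(\mathcal C)$.*

**Proof:** Fix a policy and a horizon $T$. Put $\eta=1/(4r)$ and $L=\ln 4r$, and define
$$p_i(v)=\frac1T\sum_{t=0}^{T-1}\Pr[I_t=i\mid X_t=v],\qquad h_i=\ln\frac{\max\{p_i,\eta\}}{\eta},\qquad g_i=(\sqrt{p_i}-\sqrt\eta)_+ .$$
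Then $0\le h_i\le L$ and $\sum_ip_i=1$, and $p_i$ and $g_i$ vanish outside $S_i$. Write $\nabla h=h(X_1)-h(X_0)$.

The change of $h_{I_t}(X_t)$ in one step is
$$\big[h_{I_t}(X_{t+1})-h_{I_t}(X_t)\big]+\big[h_{I_{t+1}}(X_{t+1})-h_{I_t}(X_{t+1})\big].$$
The second bracket is at most $L$, and it is zero unless there is a swap. Given $X_t$, the next vertex is independent of $I_t$. So the first brackets, summed over $t<T$, have expectation
$$T\sum_i\mathbb E[p_i(X_0)\nabla h_i]=-\frac T2\sum_i\mathbb E[\nabla p_i\nabla h_i],$$
where the equality uses reversibility. The total change is at least $-L$. Hence
$$\sum_i\mathbb E[\nabla p_i\nabla h_i]\le 2L\,(\mathbb EN_T+1)/T .$$
Apply $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ to the values of $\max\{p_i,\eta\}$. This gives $\nabla p_i\nabla h_i\ge4(\nabla g_i)^2$, so the left side is at least $4\mathcal E(g)$.

The vector $g(v)$ differs from the unit vector $(\sqrt{p_i(v)})_i$ in at most $r$ coordinates, by at most $\sqrt\eta$ in each. Thus $\|g(v)\|\ge1/2$. By (1), the soft clustering $g/\|g\|$ has energy at most $4\mathcal E(g)$. Therefore $\Lambda(\mathcal C)\le2L(\mathbb EN_T+1)/T$ for every $T$. ■

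**Lemma 2.2** *Let $\mathcal C$ have ply at most $r$, and let $F$ be a soft clustering in which each $f_i$ vanishes outside $S_i$. Then $\sigma(\mathcal C)\le\frac r2\mathcal E(F)$.*

**Proof:** Let the home of $v$ be an index maximizing $f_i(v)$, and use the policy of Remark 1. Let $A_i$ be the set of vertices with home $i$. On $A_i$ we have $f_i\ge r^{-1/2}$.

Each swap ends a stay in some cluster $S_i$, and this stay began in $A_i$. Charge the swap to $(i,t)$, where $t$ is the last time during the stay at which $X_t\in A_i$. After time $t$ the walk leaves $S_i$ before it returns to $A_i$. No pair is charged twice, so
$$\frac{\mathbb EN_T}{T}\le\sum_i\sum_{v\in A_i}\pi(v)\Pr\nolimits_v[\text{the walk leaves }S_i\text{ before returning to }A_i].$$
By the Dirichlet principle [15, Chapter 2], the inner sum is the minimum of $\frac12\mathcal E(h)$ over functions $h$ equal to 1 on $A_i$ and to 0 outside $S_i$. Take $h=\min\{1,\sqrt r f_i\}$ and sum over $i$. ■

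### 2.2 Two clusters per vertex are not enough

The obstruction is a quantitative form of Lebesgue's covering theorem. Let $Q$ be the grid graph on $\{0,\ldots,N\}^2$, where $N$ is sufficiently large.

**Lemma 2.3** *Let $F$ be a soft clustering of $Q$ in which each vertex lies in at most two supports and no support meets two opposite sides. Then*
$$D:=\sum_{xy\in E(Q)}\|F(x)-F(y)\|^2=\Omega(\log N).$$

**Proof:** Let $a_i=-1$ if the support of $f_i$ meets the left side, and $a_i=1$ otherwise. Define $b_i$ in the same way for the bottom side. Put $U=\sum_ia_if_i^2$ and $W=\sum_ib_if_i^2$. Then $U=-1$ on the left side and $U=1$ on the right. Likewise $W=-1$ on the bottom and $W=1$ on the top. By Cauchy–Schwarz, each of $U,W$ changes by at most $2\|F(x)-F(y)\|$ along an edge $xy$.

Every value of $(U,W)$ lies on a side or a diagonal of $[-1,1]^2$. It is therefore at distance more than $0.35$ from the point $z=(1/2,0)$. We show that smoothing $(U,W)$ at any scale forces it to take the value $z$.

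The function $U^\circ(x)=U(x)-(2x_1/N-1)$ vanishes on the left and right sides, and $|U^\circ|\le2$. Extend it to the torus $(\mathbb Z/2N\mathbb Z)^2$ so that it is odd in $x_1$ and even in $x_2$. The sum of its squared differences over the edges of the torus is $O(D+1)$.

For an integer $s$ with $100\le s\le N$, let $M_s$ denote averaging over the shifts in $\{-s,\ldots,s\}^2$. On $Q$ put
$$U_s(x)=M_sU^\circ(x)+2x_1/N-1.$$
By oddness, $U_s$ still equals $-1$ on the left side and $1$ on the right. Along an edge it changes by at most $4/(2s+1)+2/N\le4/s$. Define $W^\circ$ and $W_s$ in the same way, with the coordinates exchanged.

Extend $U_s$ and $W_s$ bilinearly to $[0,N]^2$. By the Poincaré–Miranda theorem, $(U_s,W_s)=z$ at some point. There are $\Omega(s^2)$ vertices within $\ell_1$-distance $s/40$ of that point, and at each of them $(U_s,W_s)$ is within $0.15$ of $z$. Hence
$$s^{-2}\big(\|U^\circ-M_sU^\circ\|^2+\|W^\circ-M_sW^\circ\|^2\big)=\Omega(1), \tag{2}$$
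where the squared norms are sums over the torus.

At frequency $\xi\in[-\pi,\pi]^2$, the Fourier multiplier $m_s(\xi)$ of $M_s$ satisfies $0\le1-m_s(\xi)\le\min\{2,s^2\|\xi\|^2\}$. Summing over powers of two,
$$\sum_s s^{-2}(1-m_s(\xi))^2=O(\|\xi\|^2)=O\big(\sin^2(\xi_1/2)+\sin^2(\xi_2/2)\big).$$
By Parseval's identity, the left sides of (2) sum to $O(D+1)$ over these $s$. There are $\Omega(\log N)$ such scales. ■

**Lemma 2.4** *For every large $N$ there is an instance with*
$$\Lambda(B)=O(N^{-2}),\qquad\mathrm{OPT}_1(B)=\Omega(N^{-1}),\qquad\mathrm{OPT}_2(B)=\Omega(N^{-2}\log N).$$

**Proof:** Let $k=16(N+1)^4$, and number the corners of $Q$ from 1 to 4. For each $a\in\{1,\ldots,k\}^4$ take a unit-weight copy of $Q$ in which corner $i$ has label $a_i$. Identify copies of the same corner when their labels agree. Identify copies of the same side when the labels at both ends agree, adding the weights of identified edges.

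Write $[x,a]$ for position $x$ in copy $a$. A stationary step of the walk amounts to a uniform $a$ and an independent uniform oriented edge of $Q$. Set $B=\mathrm{vol}(V)/k$.

Let $c_1,\ldots,c_4$ be the four products of $\cos$ or $\sin$ of $\pi x_1/2N$ with $\cos$ or $\sin$ of $\pi x_2/2N$. Number them so that $c_i=1$ at corner $i$. Then $\sum_ic_i^2=1$, and $c_i$ vanishes on the two sides that avoid corner $i$. So the functions
$$f_{i,b}([x,a])=c_i(x)\,\mathbf 1[a_i=b]$$
are well defined and form a soft clustering. Each support has stationary probability at most $1/k$, and the energy is at most $(\pi/2N)^2$. This bounds $\Lambda(B)$.

Now let $\mathcal C$ have budget $B$ and ply at most 2, and choose $a$ uniformly. If $x$ and $y$ lie on opposite sides of $Q$, then $[x,a]$ and $[y,a]$ are independent. The position $y$ has stationary probability at least $1/(2N(N+1))$. Hence $[y,a]$ lies in any given cluster with probability at most $2N(N+1)/k$.

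There are $2(N+1)^2$ such pairs $x,y$, and $[x,a]$ lies in at most two clusters. So some cluster meets opposite sides of copy $a$ with probability at most $8(N+1)^4/k=1/2$.

Lemma 2.3 thus applies to at least half of the copies, which gives $\Lambda(\mathcal C)=\Omega(N^{-2}\log N)$. Lemma 2.1 gives the same bound for $\sigma(\mathcal C)$. If $\mathcal C$ is a partition, then every row of each of these copies contains a cut edge, and so $\sigma(\mathcal C)\ge1/(4N)$. ■

## 3 Uncrossing to three clusters per vertex

This section contains our main tool. For $0\le x\le2$, let
$$\psi_1(x)=\sqrt x,\qquad\psi_2(x)=x\ln(4/x),\qquad\psi_3(x)=x,$$
with $\psi_2(0)=0$. All three functions are concave.

**Theorem 3.1** *Let $F$ be a soft clustering, let $r\in\{1,2,3\}$, and let $\varepsilon\in(0,1]$. One can sample in polynomial time a soft clustering $\tilde F$ with the following properties.*

1. *Every support of $\tilde F$ is contained in a support of $F$, and every vertex lies in at most $r$ supports of $\tilde F$.*
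2. *The expected number of supports containing any given vertex is at most $1+2\varepsilon$.*
3. *For all $u,v$, writing $\delta=\|F(u)-F(v)\|$, we have $\mathbb E\|\tilde F(u)-\tilde F(v)\|^2=O(\delta^2/\varepsilon+\psi_r(\delta^2))$.*

The constant in item 3 is absolute. In particular, it does not depend on how much the supports of $F$ overlap.

**Outline of our approach.** The clusters run a race at every vertex, using the same random clocks everywhere. A vertex keeps at most the first $r$ arrivals, weights each by its lead over a cutoff time, and normalizes the weights. The normalization is unstable only when the first $r+1$ arrivals nearly tie. A tie within a margin $y$ has probability about $y^r$, and it magnifies the energy by $y^{-2}$. The loss is therefore governed by $\int y^{r-3}\,dy$, which converges at zero exactly when $r\ge3$.

**Details of the approach.** For each coordinate $j$ of $F$, take an independent unit-rate Poisson process on $(0,\infty)$. Its points are said to have *label* $j$. Let $z$ be a non-negative unit vector. A point $x$ with label $j$ and position $\xi$ gets the *time*
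$$t_x(z)=\xi/z_j^2\in(0,\infty].$$

By superposition, the finite times $\Gamma_1<\Gamma_2<\cdots$ form a unit-rate Poisson process. Their labels are independent of each other and of the times, and each equals $j$ with probability $z_j^2$.

Put $Y_i=\ln(\Gamma_{i+1}/\Gamma_1)$. Given $\Gamma_{i+1}$, the earlier times are distributed as $i$ sorted independent uniform points of $(0,\Gamma_{i+1})$. Therefore
$$\Pr[Y_i\le y]=(1-e^{-y})^i\le y^i. \tag{3}$$

Define a vector $g(z)$, with one coordinate for each point, and then $\tilde F$, by
$$g_x(z)=\Big(\ln\min\{\Gamma_{r+1},e^\varepsilon\Gamma_1\}-\ln t_x(z)\Big)_+,\qquad \tilde F(v)=\frac{g(F(v))}{\|g(F(v))\|}.$$
Only the first four points of each process can affect $g$, so the construction is finite. The coordinate of the first arrival shows that
$$\|g(z)\|\ge\min\{\varepsilon,Y_r\}, \tag{4}$$
which is almost surely positive.

**Proof of Theorem 3.1:** Only the first $r$ arrivals can have a positive coordinate. A point with label $j$ has coordinate zero wherever $f_j=0$. This proves item 1. Arrival $i+1$ has a positive coordinate only if $i<r$ and $Y_i<\varepsilon$, so (3) gives item 2.

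For item 3, assume $\delta>0$ and put $\tau=\min\{\delta,\varepsilon\}$. Let $\hat g=g/\max\{\|g\|,\tau\}$. By (3) and (4), the vector $\hat g(F(v))$ differs from $\tilde F(v)$ with probability at most $\tau^r$, and the difference has norm at most 1. The same holds at $u$. Hence
$$\mathbb E\|\tilde F(u)-\tilde F(v)\|^2\le6\tau^r+3\,\mathbb E\|\hat g(F(u))-\hat g(F(v))\|^2. \tag{5}$$

Let $z(s)$, for $0\le s\le1$, traverse the shorter great-circle arc from $F(u)$ to $F(v)$ at constant speed $\omega\le\pi\delta/2$. Its coordinates are non-negative, and the set of positive coordinates is the same for all $s\in(0,1)$. So $g(z(s))$ and $\hat g(z(s))$ are continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Primes will denote derivatives in $s$. Almost everywhere,
$$\|\hat g'\|\le\frac{\|g'\|}{\max\{\|g\|,\tau\}}. \tag{6}$$

Fix $s\in(0,1)$. For the positive coordinates put $\ell_j=2z_j'/z_j$. Then
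$$\sum_jz_j^2\ell_j=0,\qquad\sum_jz_j^2\ell_j^2=4\omega^2.$$
Almost surely the times are distinct and no $Y_i$ equals $\varepsilon$. In that case, the zero coordinates of $g$ have derivative zero. A positive coordinate with label $j$ has derivative $\ell_j-\ell_{j^*}$, where $j^*$ is the label of the arrival that determines $\min\{\Gamma_{r+1},e^\varepsilon\Gamma_1\}$.

The times alone determine which arrivals play these roles, and the labels are independent of the times. Each of the at most three positive coordinates therefore has conditional mean squared derivative at most $8\omega^2$. Thus
$$\mathbb E\big[\|g'\|^2\mid\Gamma_1,\Gamma_2,\ldots\big]\le24\omega^2\le60\delta^2.$$
Moreover, if $Y_1>\varepsilon$ then $g$ has a single positive coordinate, locally equal to $\varepsilon$, and so $g'=0$. Combining these facts with (3), (4) and (6),
$$\begin{aligned}\mathbb E\|\hat g'\|^2&\le60\delta^2\Big(\frac{\Pr[Y_1\le\varepsilon]}{\varepsilon^2}+\mathbb E\big[\max\{Y_r,\tau\}^{-2}\big]\Big)\\&\le60\delta^2\Big(\frac1\varepsilon+\int_\tau^\infty2y^{-3}\Pr[Y_r\le y]\,dy\Big)\\&\le60\delta^2\Big(\frac1\varepsilon+1+2\int_\tau^1y^{r-3}\,dy\Big).\end{aligned}$$
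By Cauchy–Schwarz in $s$ and Fubini's theorem, the last line also bounds the expectation on the right of (5).

The last integral is at most $1$ for $r=3$, at most $\ln(2/\delta)+1/\varepsilon$ for $r=2$, and at most $1/\delta+1/\varepsilon$ for $r=1$. In each case $\tau^r=O(\psi_r(\delta^2))$. This proves item 3. ■

**Corollary 3.2** *Let $F$ be a soft clustering whose supports have volume at most $B$. Let $r\in\{1,2,3\}$ and $\varepsilon\in(0,2]$. In randomized polynomial time one can find a clustering with budget $B$, ply at most $r$, surplus at most $\varepsilon$, and swap rate $O(\mathcal E(F)/\varepsilon+\psi_r(\mathcal E(F)))$.*

**Proof:** Apply Theorem 3.1 with parameter $\varepsilon/8$, and take the supports of $\tilde F$ as clusters. The expected surplus is at most $\varepsilon/4$. By Jensen's inequality, the expected energy is $O(\mathcal E(F)/\varepsilon+\psi_r(\mathcal E(F)))$. With probability at least $1/2$, neither quantity exceeds four times its bound. Both can be checked, so we may repeat until this happens. Now apply Lemma 2.2. ■

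The next corollary limits what a small surplus can achieve.

**Corollary 3.3** *If a clustering has budget $B$, ply at most 3, surplus at most $\varepsilon$ and swap rate $\sigma$, then $\mathrm{OPT}_1(B)=O(\sigma+\sqrt{\varepsilon\sigma})$.*

**Proof:** Lemma 2.1 gives a soft clustering $F$, supported on these clusters, with $\mathcal E(F)=O(\sigma)$. Apply Theorem 3.1 with $r=1$ and parameter 1. The resulting partition has expected swap rate $O(\mathbb E\|F(X_1)-F(X_0)\|)$.

If $X_0$ and $X_1$ each lie in only one cluster, this norm is $0$ or $\sqrt2$, so it is at most its square. The remaining event has probability at most $2\varepsilon$. By Cauchy–Schwarz, the expectation is at most $\mathcal E(F)+\sqrt{2\varepsilon\mathcal E(F)}$. ■

**Proof of Theorem 1.1:** Item 1 follows from Lemma 2.1, and item 2 from Corollary 3.2.

On the instances of Lemma 2.4, item 2 gives $\Lambda=\Omega(\mathrm{OPT}_1(B)^2)=\Omega(N^{-2})$. So $\Lambda=\Theta(N^{-2})$, and the optima for plies 1, 2 and 3 are $\Theta(N^{-1})$, $\Theta(N^{-2}\log N)$ and $\Theta(N^{-2})$.

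Finally, let $r\ge3$. Take a 3-regular expander with at least $2r$ vertices and spectral gap $\gamma=\Omega(1)$, and let $B=3r$. A function $f$ supported on at most half the vertices satisfies $\mathcal E(f)\ge2\gamma\,\mathrm{Var}_\pi f\ge\gamma\,\mathbb E_\pi f^2$. Hence $\Lambda\ge\gamma$.

Use as clusters all balls of radius $R=\lfloor\log_2(r/3)\rfloor$. Each has at most $r$ vertices, and each vertex lies in at most $r$ of them. Let the home of a vertex be the ball centered there. Swaps are then more than $R$ steps apart, so $\mathrm{OPT}_r(B)=O(1/\log r)$. ■

## 4 Approximating the swap rate

### 4.1 The algorithm

We prove item 1 of Theorem 1.2. By Corollary 3.2 and item 1 of Theorem 1.1, it suffices to find a soft clustering with energy $O_\beta(\log k)\Lambda(B)$ whose supports have volume at most $(1+\beta)B$.

Consider the following program over vectors $z_v$:
$$\text{minimize }\mathcal E(z)\quad\text{subject to}\quad\|z_u\|=1,\quad\sum_v\deg(v)\langle z_u,z_v\rangle^2\le B\quad\text{for all }u.$$
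It is convex in the Gram matrix, so it can be solved in polynomial time. As usual, we ignore the negligible numerical error.

Every soft clustering $F$ with supports of volume at most $B$ is feasible. Indeed, Cauchy–Schwarz gives $\langle F(u),F(v)\rangle^2\le\sum_{j:f_j(v)>0}f_j(u)^2$. Summing over $v$ with weights $\deg(v)$ gives at most $B$. An optimal solution $z$ therefore has $\mathcal E(z)\le\Lambda(B)$.

Let $t\ge1$, and let $x$ be a standard Gaussian. Define $\chi(y)=\kappa\,(y-t)_+$, where $\kappa$ is chosen so that $\mathbb E\chi(x)^2=1$. Standard tail estimates give
$$\kappa^2=\Theta(t^3e^{t^2/2}),\qquad\mathbb E\chi'(x)^2=O(t^2).$$
For a standard Gaussian vector $\zeta$, put $f_\zeta(v)=\chi(\langle\zeta,z_v\rangle)$.

*Energy.* Let $\hat\chi_i$ be the Hermite coefficients of $\chi$, and let $\rho=\langle z_u,z_v\rangle$. Then
$$\mathbb E(f_\zeta(u)-f_\zeta(v))^2=2\sum_i(1-\rho^i)\hat\chi_i^2\le2(1-\rho)\sum_ii\hat\chi_i^2=\|z_u-z_v\|^2\,\mathbb E\chi'(x)^2.$$
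Hence $\mathbb E\,\mathcal E(f_\zeta)=O(t^2)\Lambda(B)$.

*Volume.* Fix $u$ and let $\rho_0=(1+\beta/2)^{-1/2}$. Call $v$ *near* if $\langle z_u,z_v\rangle>\rho_0$, and *far* otherwise. By the constraint at $u$, the near vertices have volume at most $(1+\beta/2)B$.

For a far vertex $v$, put $x=\langle\zeta,z_u\rangle$ and $y=\langle\zeta,z_v\rangle$. The variance of $x+y$ is at most $2+2\rho_0$, so
$$\mathbb E\big[f_\zeta(u)^2\,\mathbf 1[f_\zeta(v)>0]\big]\le\kappa^2\,\mathbb E(x+y-2t)_+^2\le8\kappa^2e^{-t^2/(1+\rho_0)}.$$
Since $\rho_0<1$, some $t=O_\beta(\sqrt{\log k})$ makes this at most $\beta/(8k)$.

Reweight the law of $\zeta$ by the density $f_\zeta(u)^2$. Under the new law, the far vertices in the support of $f_\zeta$ have expected volume at most $\beta B/8$. So the support has volume greater than $(1+\beta)B$ with probability at most $1/4$.

Let $\bar f_\zeta=f_\zeta$ if its support has volume at most $(1+\beta)B$, and let $\bar f_\zeta=0$ otherwise. We have shown that, under the original law, $\mathbb E\bar f_\zeta(u)^2\ge3/4$ for every $u$.

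*Sampling.* Draw independent vectors $\zeta_1,\ldots,\zeta_M$ and put $g=M^{-1/2}(\bar f_{\zeta_1},\ldots,\bar f_{\zeta_M})$. We have $\mathbb E\chi(x)^4=k^{O_\beta(1)}$ and $k\le n$. So by the inequalities of Chebyshev and Markov, a polynomial $M$ ensures the following with probability at least $1/2$:
$$\|g(u)\|^2\ge1/2\ \text{ for all }u,\qquad\mathcal E(g)=O(t^2)\Lambda(B).$$
By (1), the soft clustering $g/\|g\|$ has energy at most $2\mathcal E(g)=O_\beta(\log k)\Lambda(B)$. ■

The comparison is with $\Lambda(B)$. Hence, for $\varepsilon=2$, the same output is also within $O_\beta(\log k\log r)$ of $\mathrm{OPT}_r(B)$ for every $r\ge3$.

### 4.2 Hardness

A problem is *SSE-hard* if the gap small-set expansion problem of [17] reduces to it in polynomial time. Such a problem is NP-hard under the SSE Hypothesis. We use the main theorem of [19], in the form obtained by substituting the Gaussian isoperimetric bound into its soundness guarantee.

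**Theorem 4.1 (Raghavendra, Steurer and Tulsiani [19])** *There is $c_0>0$ such that, for every sufficiently large integer $k$ and every $\eta>0$ sufficiently small in terms of $k$, it is SSE-hard to distinguish the following two cases.*

- *The graph has a partition into $k$ sets of equal volume, each of conductance at most $2\eta$.*
- *Every set $S$ with $\frac1{2\sqrt k}\le\pi(S)\le\frac1{\sqrt k}$ has conductance at least $c_0\sqrt{\eta\log k}$.*

**Proof of item 2 of Theorem 1.2:** Let $B=\mathrm{vol}(V)/k$ and $s=2\eta$. In the first case, $\mathrm{OPT}_1(B)\le s$. A graph with a vertex of degree greater than $B$ cannot be in the first case, so we may assume there is none.

In the second case, take any partition with budget $\sqrt kB$. Repeatedly merge two parts that each have volume less than $\sqrt kB/2$. This does not increase the cut, and afterwards Theorem 4.1 applies to all parts but at most one. These parts carry at least half the volume, so
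$$\mathrm{OPT}_1(\sqrt kB)=\Omega(\sqrt{\eta\log k}).$$
By Corollary 3.3, every clustering with budget $\sqrt kB$, ply at most 3 and surplus at most $\varepsilon$ has swap rate
$$\Omega\big(\min\{\sqrt{\eta\log k},\ \varepsilon^{-1}\eta\log k\}\big).$$
Choose $\eta\le\varepsilon^2/\log k$, so that the second term is the minimum. ■

Finding a good clustering is equally hard, up to a constant factor. Indeed, $\Lambda(\mathcal C)$ is the value of a convex program in the variables $f_i(v)^2$, and at ply 3 it estimates $\sigma(\mathcal C)$ within a constant factor.

## 5 Clustering in hereditary graph classes

In this section graphs are unweighted, and $D_H(F)=\sum_{uv\in E(H)}\|F(u)-F(v)\|^2$.

We bisect the graph recursively along eigenvectors and let the two sides overlap. A thin overlap adds few vertices but costs more energy. Large pieces have small eigenvalues and can afford thin overlaps, so both costs can be made to sum geometrically.

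**Lemma 5.1** *Let $H$ have $n\ge2$ vertices, let $\mu>0$ satisfy $\mu\ge\lambda_2(H)$, and let $\eta\in(0,1]$. There are an integer $a\ge1$ and a soft clustering $\varphi=(\varphi_1,\varphi_2)$, with supports $V_1$ and $V_2$, such that*
$$|V_1|\le\min\{n/2,\ (1+28\eta)a\},\qquad|V_2|=n-a,\qquad D_H(\varphi)\le28\mu a/\eta.$$

**Proof:** Take an eigenvector for $\lambda_2(H)$ that is orthogonal to the constants. Let $g$ be whichever of its positive and negative parts has the smaller support, scaled so that $\sum_vg(v)^2=1$. Then $g$ is positive on at most $n/2$ vertices, and the eigenvalue equation gives $D_H(g)\le\mu$.

For $t>0$, let $\theta_t$ equal 0 on $[0,t]$, equal 1 on $[(1+\eta)t,\infty)$, and be linear in between. Put
$$\varphi^t=\big(\sin(\tfrac\pi2\theta_t(g)),\ \cos(\tfrac\pi2\theta_t(g))\big).$$
Let $a_t$ count the vertices with $g\ge(1+\eta)t$, and let $o_t$ count those with $t<g<(1+\eta)t$. The supports of $\varphi^t$ have sizes $a_t+o_t\le n/2$ and $n-a_t$. We have
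$$\int_0^\infty a_t\,2t\,dt=(1+\eta)^{-2}\ge\tfrac14,\qquad\int_0^\infty o_t\,2t\,dt=1-(1+\eta)^{-2}\le2\eta.$$
For $0\le x\le y$, Cauchy–Schwarz gives
$$\int_0^\infty(\theta_t(y)-\theta_t(x))^2\,2t\,dt\le(y-x)\int_x^y\int_{q/(1+\eta)}^{q}\frac{2t}{(\eta t)^2}\,dt\,dq\le\frac2\eta(y-x)^2.$$
Hence $\int_0^\infty D_H(\varphi^t)\,2t\,dt\le\pi^2\mu/(2\eta)\le5\mu/\eta$. It follows that
$$\int_0^\infty\Big(\frac{o_t}\eta+\frac{\eta D_H(\varphi^t)}\mu\Big)2t\,dt\le7\le28\int_0^\infty a_t\,2t\,dt .$$
So for some $t$ with $a_t\ge1$, the expression in parentheses is at most $28a_t$. ■

**Lemma 5.2** *Let $A,\alpha>0$. Suppose that every induced subgraph $H$ of $G$ with at least two vertices has $\lambda_2(H)\le A|V(H)|^{-\alpha}$. Then for every $b\ge1$, the graph $G$ has a soft clustering $F$ with supports of at most $b$ vertices and with $D_G(F)=O_\alpha(Ab^{-\alpha}|V(G)|)$.*

**Proof:** Put
$$\rho=2^{\alpha/2},\qquad M=\frac{56^2\rho Ab^{-\alpha}}{(\rho-1)^2},\qquad h(y)=M\big(\rho-(b/y)^{\alpha/2}\big)_+ .$$
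The function $h$ is non-decreasing and at most $\rho M$. We show by induction on $n$ that every induced subgraph $H$ with $n$ vertices has a soft clustering $F$ with supports of size at most $b$ and $D_H(F)\le nh(n)$. If $n\le b$, take the constant function 1.

Suppose $n>b$, and let $x=(b/n)^{\alpha/2}<1$. Apply Lemma 5.1 with
$$\mu=An^{-\alpha}=Ab^{-\alpha}x^2,\qquad\eta=\frac{(\rho-1)x}{56\rho}.$$
Both supports are proper subsets of $V(H)$. So induction gives soft clusterings $F_i$ of $H[V_i]$ for $i=1,2$.

Let $F=(\varphi_1F_1,\varphi_2F_2)$, where $\varphi_iF_i$ is zero outside $V_i$. This is a soft clustering of $H$ with supports of size at most $b$. Apply (1) to each block on each edge. The second term of (1) vanishes unless both ends of the edge lie in $V_i$, so
$$\begin{aligned}D_H(F)&\le D_H(\varphi)+D_{H[V_1]}(F_1)+D_{H[V_2]}(F_2)\\&\le a\Big(\frac{28\mu}\eta+28\eta\rho M+h(n/2)\Big)+(n-a)h(n).\end{aligned}$$
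By the choice of $M$ and $\eta$, each of the first two terms in parentheses equals $M(\rho-1)x/2$. Also $h(n)-h(n/2)=M(\rho-1)x$. Hence $D_H(F)\le nh(n)$. ■

**Lemma 5.3** *If an $n$-vertex graph $H$ has a soft clustering $F$ with supports of at most $n/(2j)$ vertices, then $\lambda_j(H)\le2D_H(F)/n$.*

**Proof:** Let $K=\sum_if_if_i^{\mathsf T}$, which has trace $n$. For a unit vector $y$, Cauchy–Schwarz on each support gives
$$y^{\mathsf T}Ky\le\frac n{2j}\sum_i\sum_vf_i(v)^2y_v^2=\frac n{2j}.$$
Let $y_1,\ldots,y_n$ be orthonormal Laplacian eigenvectors in increasing order of eigenvalue. The numbers $y_l^{\mathsf T}Ky_l$ are non-negative and sum to $n$. Those with $l<j$ sum to at most $n/2$. Therefore
$$D_H(F)=\sum_l\lambda_l(H)\,y_l^{\mathsf T}Ky_l\ge\lambda_j(H)\,n/2.\qquad■$$

**Proof of Theorem 1.3:** Assume (a). Lemma 5.2 with $b=B/\Delta$ gives $\Lambda(B)=O(B^{-\alpha})$, because $\mathrm{vol}(V)\ge n$. Theorem 1.1 then gives (b).

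Assume (b), and put $B=n/(2j)$. If $B<\Delta$, then $\lambda_j(H)\le2\Delta=O((j/n)^\alpha)$. Otherwise, remove the isolated vertices of $H$ and apply (b) and Lemma 2.1. Then give each isolated vertex its own coordinate. The result is a soft clustering $F$ with supports of at most $B$ vertices and $D_H(F)=O(nB^{-\alpha})$. Lemma 5.3 gives (c).

Finally, (a) is the case $j=2$ of (c). ■

For bounded degree, condition (a) is known with $\alpha=1$ for graphs excluding a fixed minor [5, 20]. It is known with $\alpha=2/d$ for subgraphs of intersection graphs of balls in $\mathbb R^d$, for fixed $d\ge2$, when each point lies in a bounded number of balls [20]. Theorems 1.1 and 1.3 now give the following.

**Corollary 5.4** *Let $G$ be unweighted, with maximum degree at most a constant $\Delta$. Let $B\ge\Delta$ and $\varepsilon\in(0,2]$. Then $G$ has a clustering with budget $B$, ply at most 3 and surplus at most $\varepsilon$, whose swap rate is*

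- *$O(1/(\varepsilon B))$ if $G$ excludes a fixed minor;*
- *$O(1/(\varepsilon B^{2/d}))$ if $G$ is a subgraph of a ball intersection graph as above.*

On a square grid with $B\le\mathrm{vol}(V)/2$, the edge-isoperimetric inequality gives $\mathrm{OPT}_1(B)=\Omega(B^{-1/2})$. By Corollary 3.3, the first bound is therefore optimal at ply 3 for every $\varepsilon\ge B^{-1/2}$.

## 6 Conclusion

When a clustering is judged by the communication of a random walk, both advantages of overlap suggested in [11] occur with three clusters per vertex and little extra storage. The optimum can fall to the square of the disjoint optimum. The best approximation ratio becomes $\Theta(\log k)$, with the lower bound resting on the SSE Hypothesis.

Three questions remain open. The first is the exact order of the optimum at ply 2 on planar graphs, since the example of Lemma 2.4 is not planar. The second is whether a similar uncrossing theorem holds for the largest swap rate of a single cluster. The third is whether the ratio of Theorem 1.2 can be achieved in nearly linear time.
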